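# Dynamic Matrix Recovery with Limited Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic matrix recovery estimates a smoothly varying low-rank matrix from $n$ noisy measurements at each of $T$ time points. Chen, Yang and Yao pool the raw data in a time window, and argue informally that smoothing separate estimates cannot do as well. We determine how much pooling is necessary. An estimator has *order* $q$ if it is a sum of arbitrary functions of at most $q$ time points each, so two-step procedures have order one. We study matrix completion and Gaussian compressed sensing at an interior time, for twice differentiable rank-$r$ curves with both dimensions of order $m$. The observations are independent, with conditionally sub-Gaussian noise of unknown law. For bounded $r$, the minimax mean squared error of two-step procedures is of order $\min\{1,\,rm/n,\,(m^2/nT)^{4/5}\}$, so they can exploit low rank or smoothness but not both. For all $q$ and $r$ we find the minimax error up to logarithmic factors, provided the optimal window contains at least $r$ time points. When $rm\le nT\le m^2$, it is $(rm/nT)^{4/5}+\min\{1,\,r/q^2,\,rm/(nq^3)\}$.

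## 1 Introduction

Low-rank matrices that change over time arise in recommendation systems and video processing, where each time point usually supplies too few observations for an accurate reconstruction. Chen et al. (2024) describe such data by the dynamic trace regression
$$Y_{ji}=\operatorname{Tr}(X_{ji}^\top M_j^0)+\xi_{ji},\qquad i=1,\dots,n,\quad j=1,\dots,T,\tag{1}$$
where $M_j^0\in\mathbb R^{m_1\times m_2}$ has rank at most $r$ and varies smoothly with $j$. Write
$$m=m_1\vee m_2,\qquad N=nT,\qquad h=(rm/N)^{1/5}.$$
Their estimator of $M_t^0$ solves one nuclear norm penalized problem on the pooled data of about $Th$ time points. Its squared error per entry is $h^4$ up to a logarithmic factor.

Their main point of comparison is the *two-step* procedure, which estimates the matrix at each time and then smooths the estimates. They argue that errors made in the first step cannot be repaired in the second, and support this by experiments with one choice of first step. This leaves open whether a better first step would succeed, for example a debiased one designed to be averaged. It also leaves open whether all $Th$ time points must be processed jointly.

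Earlier work on model (1) concerns unrestricted estimators. Koltchinskii et al. (2011) give the static theory, and Xu and Davenport (2016) analyze locally weighted recovery under random drift. Zhou (2019) proves that $h^4$ is minimax up to logarithms for completion with random observation times. Huang et al. (2026) extend local pooling to tensors.

Averaging is also studied in distributed estimation (Zhang et al. 2013, Rosenblatt and Nadler 2016). There, Garber et al. (2017) show that averaging local eigenvectors can fail, and Lee et al. (2017) obtain sparse rates by thresholding *after* averaging. Derumigny and Schmidt-Hieber (2023) give general lower bounds on the bias–variance trade-off, including for sparse vectors. To our knowledge, the best risk over all first steps has not been determined for low-rank recovery.

We study sums of arbitrary functions of $q$ time points each. In testing problems, $q$ is known as the samplewise or coordinate degree (Brennan et al. 2021, Kunisky 2025). Our results hold for $m_1\asymp m_2$, twice differentiable curves and independent observations, under Assumptions 1–3 below. There are three contributions.

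First, we show that no two-step procedure improves on the better of two simple methods: static low-rank recovery, and entrywise smoothing that ignores the rank. This holds up to a factor of order $r\wedge\log m$. When $n\le m$, two-step procedures need $N\gg m^2$ observations to be consistent, whereas pooling needs only about $rm$.

Second, we prove a lower bound for every order $q$. It holds in the worst case over conditionally sub-Gaussian noise laws and places no restriction on the summands.

Third, when $Th\ge r$, we construct estimators that match this bound up to logarithmic factors. If also $N\le m^2$, the order needed for the rate $h^4$ is $\min\{(Th)^{1/3},\sqrt r/h^2\}$ up to logarithms. Thus the number of time points used jointly can be reduced from $Th$ to this value and no further.

Section 2 defines the estimators and Section 3 states the results. The proofs follow the references.

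## 2 Methodology and Algorithm

Put $p=m_1m_2$, $L=\log(3mN)$ and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. We write $\|A\|_F$, $\|A\|$ and $\|A\|_{\max}$ for the Frobenius, operator and entrywise maximum norms, and use the normalizations
$$|A|_F=p^{-1/2}\|A\|_F,\qquad |A|_{\rm op}=p^{-1/2}\|A\|,\qquad (A,B)=\langle A,B\rangle/p .$$
Thus $|A|_{\rm op}\le|A|_F\le\|A\|_{\max}$. We treat two designs from Chen et al. (2024).

**Example 1** (Dynamic matrix completion). Each $X_{ji}$ is uniform on the $p$ matrices with one entry equal to one and all others zero.

**Example 2** (Dynamic compressed sensing). The entries of $X_{ji}$ are independent $N(0,1/p)$ variables.

Let $\mathcal D_j=(X_{ji},Y_{ji})_{i\le n}$ be the batch observed at time $j$. An estimator of $M_t^0$ has **order $q$** if it can be written as
$$\widehat M=\sum_{S\subset\{1,\dots,T\},\ |S|\le q}g_S\big((\mathcal D_j)_{j\in S}\big).\tag{2}$$
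The matrix-valued measurable functions $g_S$ are arbitrary. They may depend on $t$ and on all parameters of the model class.

Order one contains every estimator $\sum_jw_j\widehat M_j(\mathcal D_j)$ with deterministic weights, whatever the first step. Order $q$ contains smoothed estimates from windows of length $q$, averages over subsamples of $q$ time points, and jackknife or extrapolated combinations of these. A nonlinear operation applied after summation generally raises the order. The estimator of Chen et al. (2024) is of that kind, and has order about $Th$.

Pooling $q$ batches gives error $rm/(nq)$. To do better at order $q$, we replace singular value thresholding by a polynomial and estimate that polynomial by a U-statistic. Polynomial approximation is used in this way in functional estimation (Lepski et al. 1999, Cai and Low 2011), and Kong and Valiant (2017) use products over distinct samples to estimate spectral moments.

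For an integer $d\ge2$, let $\ell=\lceil L\rceil$ and let $w$ be the largest odd integer not exceeding $1\vee d/(2\ell)$. With $\mathsf T_w$ the Chebyshev polynomial, set
$$P(x)=x\Big\{1-\Big(\frac{\mathsf T_w(x)}{wx}\Big)^2\Big\}^{\ell}=\sum_{i\text{ odd}}\pi_ix^i .\tag{3}$$
This polynomial has degree less than $d$. It approximates $x$ on $[-1,1]$ but vanishes to high order at zero. For matrices $Z_1,\dots,Z_\nu$ and a scale $\Theta>0$, define
$$U_\Theta(Z_1,\dots,Z_\nu)=\sum_{i\text{ odd}}\pi_i(\Theta\sqrt p)^{1-i}\operatorname{avg}\,Z_{k_1}Z_{k_2}^\top Z_{k_3}\cdots Z_{k_i},\tag{4}$$
where the average is over tuples of distinct indices. We apply (4) to the symmetric pairs
$$Z_{ji}(s)=\tfrac p2\,(Y_{s+j,i}X_{s+j,i}+Y_{s-j,i}X_{s-j,i}).$$

> **Algorithm 1** (Three estimators of order $q$).
>
> Set $K=\lfloor Th/50\rfloor$, $d=\lfloor q/6\rfloor$ and $\tau=CL^2h^2/\sqrt r$, and suppose $12\le q\le K$. Each $C$ is a sufficiently large constant, and $i$ ranges over $1,\dots,n$.
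>
> **(a) Direct.** With $\Theta=C\vee60d\tau$, return $U_\Theta(Z_{ji}(t):1\le j\le K)$.
>
> **(b) With a pilot.** Compute the pilot $\check M$ of Lemma 1 from the $Z_{ji}(t)$ at the odd lags $j=2\lceil kK/d\rceil-1$, $1\le k\le d$. With $\Theta=C\{(m+qL)/(nq)\}^{1/2}\vee60d\tau$, return
> $$\check M+U_\Theta\big(Z_{ji}(t)-\check M:\ j=2,4,\dots,2K\big).$$
>
> **(c) With second differences.** Given $H\in[h,1]$, put $\Theta=CH^2\vee60d\tau$ and $Z^s_{ji}=\frac12\{Z_{ji}(t+s)+Z_{ji}(t-s)\}$. Return the average over $s=3K,6K,\dots,3\lceil H/h\rceil K$ of
> $$\frac1{nK}\sum_{j\le K,\,i}Z^s_{ji}+U_\Theta\big(Z_{ji}(t)-Z^s_{ji}:1\le j\le K\big).$$

Each monomial involves at most $6d\le q$ time points, including those of the pilot. Up to logarithms, (4) makes an error of $\Theta/q$ in each singular value. Versions (b) and (c) reduce the range $\Theta$ that the polynomial has to cover. These estimators serve to show that the lower bound is sharp, and we do not claim that they are computationally efficient.

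## 3 Theoretical Guarantees

### 3.1 Assumptions and minimax risk

**Assumption 1.** $M_j^0=M(j/T)$, where $M$ is twice continuously differentiable on $[0,1]$. At every point, $\operatorname{rank}M\le r$, $\|M\|_{\max}\le C_M$, $\|M'\|_{\max}\le D_1$ and $\|M''\|_{\max}\le D_2$.

**Assumption 2.** The design is that of Example 1 or 2. The pairs $(X_{ji},\xi_{ji})$ are independent, with $\mathbb E(\xi_{ji}\mid X_{ji})=0$ and $\mathbb E\{\exp(\xi_{ji}^2/\sigma^2)\mid X_{ji}\}\le2$.

**Assumption 3.** We have $m\le\kappa(m_1\wedge m_2)$, $1\le r\le m_1\wedge m_2$, $n\le p$, $T/4\le t\le3T/4$ and $1/T\le h\le1$.

Assumption 2 allows additive Gaussian noise and also bounded responses such as ratings. In Assumption 3, $h\le1$ means $N\ge rm$. Since $h^4=rm/(n\cdot Th)$, the condition $Th\ge1$ says that the dynamic rate is at least as good as the static one.

The positive numbers $C_M,D_1,D_2,\sigma,\kappa$ are fixed. Constants $c,C$, and those implicit in $\asymp$, depend only on them. For either design and $1\le q\le T$, define
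$$\mathcal R_q=\inf_{\widehat M\text{ of order }q}\ \sup\ \mathbb E|\widehat M-M_t^0|_F^2,$$
where the supremum is over curves and noise laws satisfying Assumptions 1 and 2. In particular, $\mathcal R_T$ is the unrestricted minimax risk.

### 3.2 Two-step case

**Theorem 1.** *Under Assumptions 1–3, with $\ell_r=r\wedge\log(3m)$,*
$$c\min\Big\{\frac{rm}n,\ \frac1{\ell_r}\Big(1\wedge\frac{m^2}N\Big)^{4/5}\Big\}\le\mathcal R_1\le C\min\Big\{\frac{rm}n,\ \Big(1\wedge\frac{m^2}N\Big)^{4/5}\Big\}.$$
*In Example 1 the lower bound holds even if the noise is known to be $N(0,\sigma^2/4)$ and independent of the design.*

The first term in the upper bound uses only the batch at time $t$. The second makes no use of the rank. For bounded $r$ the bounds agree up to constants, so two-step procedures gain nothing from having both structures at once. For small batches, the factor $\ell_r$ can be removed for every rank.

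**Corollary 1.** *Under Assumptions 1–3, if $n\le m$, then $\mathcal R_1\asymp(1\wedge m^2/N)^{4/5}$.*

This makes the informal claim of Chen et al. (2024) precise. For $n\le m$, the error of every two-step procedure stays bounded away from zero while $T\le m^2/n$. Beyond that point the best one does converge, but its error exceeds $h^4$ by a factor of order $(m/r)^{4/5}$.

### 3.3 General order

Put $\omega=1\wedge r/q^2$ and
$$\Psi_q=\min\Big\{\omega,\ \ \omega^{1/5}\Big(\frac{m^2}N\Big)^{4/5},\ \ \frac{r(m+q)}{nq^3}\Big\}.$$

**Theorem 2.** *Under Assumptions 1–3, for every $1\le q\le T$,*
$$\mathcal R_q\ge c\,(h^4+L^{-2}\Psi_q).$$

**Theorem 3.** *Under Assumptions 1–3, if $Th\ge r$, then for every $1\le q\le T$,*
$$\mathcal R_q\le CL^{12}(h^4+\Psi_q).$$

The condition $Th\ge r$ is automatic when $n\le m$. The term $h^4$ is the known unrestricted rate, and $\Psi_q$ is the cost of limited pooling. Its three terms correspond to versions (a), (c) and (b) of Algorithm 1. The result simplifies when the total sample size is at most $m^2$.

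**Corollary 2.** *Under the assumptions of Theorem 3, let $N\le m^2$. Then Theorems 2 and 3 hold with $\Psi_q$ replaced by $\min\{1,\,r/q^2,\,rm/(nq^3)\}$. With $q_*=\min\{(Th)^{1/3},\sqrt r/h^2\}$,*
$$\mathcal R_q\le CL^{12}h^4\quad(q\ge q_*),\qquad \mathcal R_q\ge cL^{-2}\min\{1,(q_*/q)^2h^4\}\quad(q\le q_*).$$

For example, take $r=1$ and $n=T=m$, and ignore logarithms. The estimator of Chen et al. (2024) pools $m^{4/5}$ time points and has error $m^{-4/5}$. Every two-step procedure has worst-case error bounded away from zero. The best error at order $q$ is $q^{-3}$ until $q$ reaches $m^{4/15}$, so $q$ time points at a time do the work of $q^3$ pooled ones.

The reason for Theorem 2 is as follows. Consider the mean response of an estimator to a weak rank-one component of amplitude $\theta$. Small bias requires this response to be close to $\theta$. Small variance requires its slope at zero to be small, because a linear response picks up noise from all $p$ entries. At order $q$, the response is nearly a polynomial of degree $qL$ on the range of amplitudes that $q$ batches cannot detect. Such a polynomial cannot change its slope quickly.

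The proof of Theorem 2 uses binary responses in Example 1, and independent Gaussian noise of unknown, time-dependent variance in Example 2. We do not claim that bound for Gaussian noise of known variance. The powers of $L$ have not been optimized.

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30.

Brennan, M., Bresler, G., Hopkins, S., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.

Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Chen, Z., Yang, Y. and Yao, F. (2024). Dynamic matrix recovery. *J. Amer. Statist. Assoc.* arXiv:2305.10524.

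Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* 51.

Garber, D., Shamir, O. and Srebro, N. (2017). Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Huang, Z., Chen, Z., Yao, F. and Yang, Y. (2026). Tensor recovery with heterogeneous mode structures. arXiv:2611.30435.

Koltchinskii, V., Lounici, K. and Tsybakov, A. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.* 45.

Kunisky, D. (2025). Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. *Ann. Statist.* 53.

Lee, J., Liu, Q., Sun, Y. and Taylor, J. (2017). Communication-efficient sparse regression. *J. Mach. Learn. Res.* 18.

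Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2.

Rosenblatt, J. and Nadler, B. (2016). On the optimality of averaging in distributed statistical learning. *Inf. Inference* 5.

Tropp, J. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*. Birkhäuser.

Xu, L. and Davenport, M. (2016). Dynamic matrix recovery from incomplete observations under an exact low-rank constraint. *NeurIPS*.

Zhang, Y., Duchi, J. and Wainwright, M. (2013). Communication-efficient algorithms for statistical optimization. *J. Mach. Learn. Res.* 14.

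Zhou, F. (2019). Nonparametric estimation of low rank matrix valued function. *Electron. J. Stat.* 13.

Zygmund, A. (1959). *Trigonometric Series*, 2nd ed. Cambridge University Press.

## S.1 Proofs of Theorem 1 and Corollary 1

In both examples, $Z=pY_{ji}X_{ji}$ has mean $M_j^0$, and for unit vectors $x,y$,
$$\mathbb E(x^\top Zy)^2\le Cp,\qquad \mathbb E|Z|_F^2\le Cp,\qquad \|\mathbb EZZ^\top\|\vee\|\mathbb EZ^\top Z\|\le Cpm.\tag{5}$$
The first bound follows by conditioning on $X_{ji}$ in Example 1, and by Cauchy–Schwarz in Example 2. The others follow by summing over basis vectors. Taylor's formula gives
$$\big\|\tfrac12(M^0_{s+j}+M^0_{s-j})-M_s^0\big\|_{\max}\le\tfrac12D_2(j/T)^2.\tag{6}$$

We need four lemmas. The first is a standard truncation estimate, in the spirit of Catoni and Giulini (2017).

**Lemma 1.** *Let $Z_1,\dots,Z_\nu$ be independent and satisfy the first bound in (5). Suppose that $\bar M=\nu^{-1}\sum_k\mathbb EZ_k$ lies in a known compact set $\mathcal A$. For each $u>0$ there is an estimator $\check M\in\mathcal A$ with $|\check M-\bar M|_{\rm op}\le C\sqrt{(m+u)/\nu}$, except with probability $e^{-u}$.*

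*Proof.* Take $1/4$-nets of the two unit spheres, giving at most $9^{2m}$ pairs $(x,y)$. For each pair, average the numbers $x^\top Z_ky/\sqrt p$ after clipping them at $\pm\lambda$, where $\lambda=\sqrt{\nu/(m+u)}$. Clipping causes a bias of at most $C/\lambda$. By Bernstein's inequality, the stochastic error is at most $C/\lambda$ except with probability $2e^{-6m-u}$.

Choose $\check M\in\mathcal A$ to minimize the largest discrepancy between $x^\top\check My/\sqrt p$ and these averages. The claim follows from a union bound, since the operator norm is at most twice its maximum over the nets. □

For the lower bounds, put $a=\sigma/2$ and fix $H\in[1/T,1]$. Let $J\le3TH$ be the number of time points with $|j-t|<TH$. Consider $J$ independent batches of size $n$ from one matrix $A$, in either of two static experiments.

- **(B)** The design is that of Example 1, $Y\in\{-a,a\}$, and $\mathbb E(Y\mid X)=\langle X,A\rangle$.
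- **(G)** $Y=\langle X,A\rangle+\xi$, with independent $\xi\sim N(0,v)$ and $v\in[a^2/2,a^2]$.

Call $A$ *admissible* if $\operatorname{rank}A\le r$ and $\|A\|_{\max}\le c_0H^2$, where $c_0\le a/2$ is a small constant.

**Lemma 2.** *Suppose an estimator of order $q$ has maximal risk $R$ in model (1). In each static experiment with the same design there is a randomized estimator $f$ such that $\mathbb E|f-A|_F^2\le R$ for all admissible $A$ and all $v$. For each value of its auxiliary randomness, $f$ has order $q$.*

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\psi(0)=1$. For small $c_0$, the curve $M(u)=\psi((u-t/T)/H)A$ satisfies Assumption 1. Put $\psi_j=\psi((j-t)/(TH))$, and simulate the batch at time $j$ from one static batch as follows.

In (B), keep each response with probability $\psi_j$, and otherwise replace it by a uniform element of $\{-a,a\}$. In (G), replace $Y$ by $\psi_jY$ plus an independent $N(0,(1-\psi_j^2)a^2)$ variable. Batches outside the window require no data. The simulated noise satisfies Assumption 2, and in (G) with $v=a^2$ it is exactly $N(0,a^2)$. Now apply the given estimator. □

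We next describe the prior. Let $W_1,\dots,W_r$ be independent copies of $W$, the outer product of two independent uniform sign vectors. Independently, let $(\theta_l,\varsigma_l)$, $l\le r$, be i.i.d. finitely supported pairs. We require, for some $\epsilon>0$ and a small constant $c_1$, that
$$|\varsigma_l|\le1,\quad \mathbb E\varsigma_l\theta_l\ge0,\quad|\theta_l|\le c_0H^2/2,\quad r\,\mathbb E\theta_l^2\le\epsilon^2\le c_1H^4/\ell_r.\tag{7}$$
Define
$$A=\sum_l\theta_lW_l,\qquad B_l=A-\theta_lW_l,\qquad V=\sum_l\mathbf 1_{\Omega_l}\varsigma_lW_l,$$
$$\Omega_l=\Big\{\|B_l\|_{\max}\le c_0H^2/2,\ \sum_{k\ne l}\theta_k^2\le a^2/4\Big\}.$$
Unless stated otherwise, we use (B) for Example 1, and (G) with $v=a^2-\sum_l\theta_l^2$ for Example 2. On $\Omega_l$ both $A$ and $B_l$ are admissible, and $v\ge a^2/2$. Data need only be generated on $\bigcup_l\Omega_l$, since $V=0$ elsewhere.

**Lemma 3.** *Under (7),*
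$$\sqrt{2rR}\ \ge\ \tfrac r2\,\mathbb E\varsigma_1\theta_1-|\mathbb E(f,V)|.$$

*Proof.* Given the amplitudes, each entry of $B_l$ is a Rademacher sum. Hence
$$\mathbb E\|B_l\|_{\max}\le\epsilon\min\{\sqrt r,\sqrt{2\log(2p)}\}.$$
Markov's inequality gives $\mathbb P(\Omega_l)\ge1/2$ for small $c_1$. Since $(B_l,\Omega_l)$ is independent of $(\theta_l,\varsigma_l,W_l)$ and $\mathbb EW_l=0$,
$$\mathbb E(A,V)=\sum_l\mathbb P(\Omega_l)\,\mathbb E\varsigma_l\theta_l\ge\tfrac r2\,\mathbb E\varsigma_1\theta_1.$$
For $k\ne l$ we have $\mathbb E(W_k,W_l)^2=1/p$, so $\mathbb E|V|_F^2\le r+r^2/\sqrt p\le2r$. The matrix $A$ is admissible whenever $V\ne0$. Therefore $\mathbb E(A-f,V)\le\sqrt{2rR}$. □

Now condition on all components except the $l$th, on the event $\Omega_l$. Let $\phi_l(\theta)$ be the mean of $(f,W_l)$ when $\theta_l=\theta$, averaged over $W_l$ and the data. Let $s_l^2$ be the mean of $|f|_F^2$ when $\theta_l=0$. Since $s_l\le\sqrt R+|B_l|_F$,
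$$\mathbb E(f,V)=\sum_l\mathbb E\,\mathbf 1_{\Omega_l}\varsigma_l\phi_l(\theta_l),\qquad \mathbb E\,\mathbf 1_{\Omega_l}s_l\le\sqrt R+\epsilon.\tag{8}$$
The next lemma adapts the likelihood ratio expansion used in low-degree testing bounds.

**Lemma 4.** *For $|\theta|\le c_0H^2/2$ we have $\phi_l(\theta)=\sum_{k\ge1}b_k\theta^k$. For a small constant $c$, the following hold.*

1. *$|b_1|\le Cs_l\sqrt{nJ/p}$.*
2. *If $q=1$ and $n\theta^2\le cm$, then $|\phi_l(\theta)|\le Cs_l|\theta|\sqrt{nJ/p}$.*
3. *If $0<\Theta\le c_0H^2/2$ and $nq\Theta^2\le c(m+q)$, then $|b_k|\Theta^k\le s_l2^{-k}(3J)^{q/2}$ for all $k$.*

*Proof.* Write $B=B_l$ and $W=W_l$. Let $\mathbb E_0$ denote expectation at $\theta=0$, and let $\rho=(W,W')$ for an independent copy $W'$. The likelihood ratio of one observation, relative to $\theta=0$, has the form
$$\sum_i\theta^i\chi_i(\langle X,W\rangle)\zeta_i,\qquad\chi_0=\zeta_0=1.$$
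In (B), only $i=0,1$ occur, with $\chi_1(x)=x$ and $\zeta_1=(Y-\langle X,B\rangle)/(a^2-\langle X,B\rangle^2)$.

In (G), put $v_0=a^2-\sum_{k\ne l}\theta_k^2$ and $z=(Y-\langle X,B\rangle)/\sqrt{v_0}$. Given $X$, the variable $z$ is normal with mean $\theta\langle X,W\rangle/\sqrt{v_0}$ and variance $1-\theta^2/v_0$. Mehler's formula gives the expansion, convergent in $L^2$, with $\chi_i$ the orthonormal Hermite polynomials and $\zeta_i=v_0^{-i/2}\chi_i(z)$.

In both cases the $\zeta_i$ are orthogonal under $\mathbb E_0$ given $X$, and
$$\mathbb E_0(\zeta_i^2\mid X)\le(2/a^2)^i,\qquad \mathbb E_X\,\chi_i(\langle X,W\rangle)\chi_i(\langle X,W'\rangle)=\rho^i.$$

Multiply the expansions over the $nJ$ observations, indexed by $o$. For a multi-index $\mathbf i=(i_o)$, put
$$\Lambda_{\mathbf i}=\mathbb E_W\Big[W\prod_o\chi_{i_o}(\langle X_o,W\rangle)\Big]\prod_o\zeta_{o,i_o}.$$
Then $\phi_l(\theta)=\sum_{\mathbf i}\theta^{|\mathbf i|}\mathbb E_0(f,\Lambda_{\mathbf i})$ and $\Lambda_{\mathbf 0}=0$. The $\Lambda_{\mathbf i}$ are orthogonal, and
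$$\mathbb E_0|\Lambda_{\mathbf i}|_F^2\le(2/a^2)^{k}\,\mathbb E\rho^{k+1},\qquad k=|\mathbf i|.$$

Suppose the support of $\mathbf i$ meets more than $q$ batches. Integrating $\Lambda_{\mathbf i}$ over any one of them gives zero. By (2), the mixed difference of $f$ under independent resampling of $q+1$ batches vanishes identically. Hence $\mathbb E_0(f,\Lambda_{\mathbf i})=0$.

Let $N_k$ count the remaining multi-indices with $|\mathbf i|=k$. Then $N_1=nJ$ and
$$\sum_{k\ge1}N_ky^k\le J^q\{(1-y)^{-nq}-1\}\le J^q(e^{2nqy}-1),\qquad0\le y\le\tfrac12.\tag{9}$$
Cauchy–Schwarz gives
$$b_k^2\le s_l^2N_k(2/a^2)^k\mathbb E|\rho|^{k+1},\qquad \phi_l(\theta)^2\le s_l^2\sum_{k\ge1}N_k(2\theta^2/a^2)^k\mathbb E|\rho|^{k+1}.\tag{10}$$

The variable $\rho$ is a product of two independent Rademacher averages. Thus $\mathbb E\rho^2=1/p$, $\mathbb E\rho^4\le9/p^2$, and
$$\mathbb Ee^{\lambda|\rho|}\le2(1-\lambda^2/p)^{-1/2}\le3\qquad(0\le\lambda\le\sqrt p/2).$$
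Part 1 follows from (10).

For part 2, take $\lambda=4n\theta^2/a^2\le\sqrt p/4$. By (9) and (10),
$$\phi_l(\theta)^2\le s_l^2J\lambda\,\mathbb E\rho^2e^{\lambda|\rho|}\le Cs_l^2J\lambda/p.$$

For part 3, take $\lambda=16nq\Theta^2/a^2\le(\sqrt p/2)\vee q$. Since $|\rho|\le1$, we have $\mathbb Ee^{\lambda|\rho|}\le3^q$. Applying (9) with $y=8\Theta^2|\rho|/a^2\le1/2$ gives $b_k^2(2\Theta)^{2k}\le s_l^2(3J)^q$. □

*Proof of Theorem 1.* Throughout, $H=1\wedge(m^2/N)^{1/5}$.

**Upper bound.** The zero estimator has risk at most $C_M^2$. If $N\ge m^2$, average $pY_{ji}X_{ji}$ over $i\le n$ and $|j-t|\le TH/5$. By (5) and (6), the risk is at most $C\{H^4+p/(NH)\}\le CH^4$.

Next apply Lemma 1 to batch $t$, with $u=m$ and $\mathcal A=\{A:\operatorname{rank}A\le r,\ \|A\|_{\max}\le C_M\}$. The risk is at most $Crm/n+4C_M^2e^{-m}\le Crm/n$, because $n\le m^2$. All three estimators have order one.

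**Lower bound.** Take $\epsilon^2=c_2\min\{rm/n,H^4/\ell_r\}$ with $c_2$ small, and put $\theta_l=\theta=\epsilon/\sqrt r$ and $\varsigma_l=1$. We may suppose $R\le\epsilon^2$. By (8) and part 2 of Lemma 4,
$$|\mathbb E(f,V)|\le Cr\theta\,\epsilon\sqrt{nJ/p}.\tag{11}$$
Since $\epsilon^2nJ/p\le Cc_2NH^5/m^2\le Cc_2$, the right side is at most $r\theta/4$. Lemma 3 gives $R\ge\epsilon^2/32$.

**Completion with known Gaussian noise.** Use the same prior in (G), now with $v=a^2$. It suffices to prove (11) again. We use the information percolation argument of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020).

Average $f$ over its auxiliary randomness and over permutations of the batches. This does not increase the risk, and gives $f=J^{-1}\sum_jg(\mathcal D_j)$. Independence implies $\mathbb E_A|g|_F^2\le J\,\mathbb E_A|f|_F^2$.

Let $\widehat W_l$ be the conditional mean of $W_l$ given one batch and the other components. Then
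$$|\mathbb E(f,V)|=\Big|\sum_l\mathbb E\,\mathbf 1_{\Omega_l}(g,\widehat W_l)\Big|\le2r\epsilon\sqrt J\,\big(\mathbb E|\widehat W_1|_F^2\big)^{1/2}.\tag{12}$$

After subtracting $B_l$, each observation passes one entry $x=\pm1$ of $W_l$ through the channel $x\mapsto N(\theta x,a^2)$. For a binary-input channel, every Markov chain $S\to x\to Y$ satisfies $I(S;Y)\le\eta I(S;x)$ if $\eta\ge\int(\sqrt{dP_+}-\sqrt{dP_-})^2$, where $P_\pm$ are the output laws (Polyanskiy and Wu 2017). Here we may take $\eta=\theta^2/a^2$.

Let $S$ be a fixed entry of $W_l$. Replace the channels one at a time by channels that reveal their input with probability $\eta$ and erase it otherwise. Apply the preceding inequality conditionally on the design and the other outputs. It shows that no replacement decreases the information about $S$.

After all replacements, $S$ is conditionally uniform unless revealed entries join its row to its column by a path. The expected number of such paths with $2k+1$ edges is at most $p^k(n\eta/p)^{2k+1}$. For small $c_2$ we have $n^2\eta^2\le p/2$, so the information about $S$ is at most $2n\eta/p$. Pinsker's inequality gives $\mathbb E|\widehat W_1|_F^2\le4n\eta/p$. Substituting in (12) proves (11). □

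*Proof of Corollary 1.* The class contains the rank-one curves. When $n\le m$, Assumption 3 also holds with $r=1$. Apply the lower bound of Theorem 1 with $r=1$, and the upper bound with the given $r$. □

## S.2 Proof of Theorem 2

We choose the law of the amplitudes so that it differentiates polynomials at zero while having a small second moment.

**Lemma 5.** *For each integer $d\ge1$ there is a finitely supported random pair $(x,\varsigma)\in[-1,1]^2$ such that $\mathbb Ex^2\le d^{-2}$ and $\mathbb E\varsigma Q(x)=Q'(0)/(2d)$ for all polynomials $Q$ of degree at most $d$.*

*Proof.* Put $D=2d$, $y_k=(2k-1)\pi/(2D)$ and $\mu_k=\{4D^2\sin^2(y_k/2)\}^{-1}$ for $1\le k\le2D$. The interpolation formula of M. Riesz (Zygmund 1959, Chapter X) states that $\sum_k\mu_k=1$ and
$$S'(0)=D\sum_k(-1)^{k+1}\mu_kS(y_k)$$
for trigonometric polynomials $S$ of degree at most $D$.

The function $F(y)=\sin^2(dy/2)/\{d^2\sin^2(y/2)\}$ is an even trigonometric polynomial of degree $d-1$. It satisfies $0\le F\le F(0)=1$ and has mean $1/d$. Let $(x,\varsigma)=(\sin y_k,(-1)^{k+1})$ with probability $\mu_kF(y_k)$, and put the remaining mass at $(0,0)$.

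Applying the formula to $S(y)=Q(\sin y)F(y)$ gives the required identity. Finally, $\mu_k\sin^2y_k\le D^{-2}$, so
$$\mathbb Ex^2\le D^{-2}\sum_kF(y_k)=D^{-2}\cdot2D/d=d^{-2}.\qquad\square$$

*Proof of Theorem 2.* Take $H=1\wedge\{m^2/(\omega N)\}^{1/5}$, which is at least $h$. Then
$$\Psi_q=\min\{\omega H^4,\ r(m+q)/(nq^3)\},\qquad\omega H^5\le m^2/N.$$
Choose $d=\lceil CqL\rceil$ so that $\sqrt r\,2^{-d}(3J)^{q/2}\le1/32$. With $c_2$ small, put
$$\epsilon^2=c_2L^{-2}\Psi_q,\qquad\Theta=d\epsilon/\sqrt r,\qquad\theta_l=\Theta x_l,$$
where the $(x_l,\varsigma_l)$ are independent copies of the pair in Lemma 5.

We have $r\mathbb E\theta_l^2\le\epsilon^2\le c_2H^4/\ell_r$. Since $\omega q^2\le r$, we also have
$$\Theta^2\le Cc_2\min\{H^4,(m+q)/(nq)\}.$$
Thus (7) and the conditions of part 3 of Lemma 4 hold. Moreover, $\mathbb E\varsigma_l\theta_l=\epsilon/(2\sqrt r)$.

Apply Lemma 5 to the first $d$ terms of $\phi_l(\Theta x)$, and part 3 of Lemma 4 to the remainder. Conditionally on the other components, on $\Omega_l$,
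$$|\mathbb E\varsigma_l\phi_l(\theta_l)|\le\frac{|b_1|\epsilon}{2\sqrt r}+s_l2^{-d}(3J)^{q/2}\le\frac{s_l}{\sqrt r}\Big(C\epsilon\sqrt{\frac{nJ}p}+\frac1{32}\Big)\le\frac{s_l}{16\sqrt r}.$$
The last step uses $\epsilon^2nJ/p\le Cc_2\,\omega H^5N/m^2\le Cc_2$.

If $R\le\epsilon^2$, then (8) gives $|\mathbb E(f,V)|\le\sqrt r\,\epsilon/8$. Lemma 3 now yields $\sqrt{2rR}\ge\sqrt r\,\epsilon/8$. In either case $R\ge\epsilon^2/128$, so $\mathcal R_q\ge cL^{-2}\Psi_q$.

It remains to prove the standard bound $\mathcal R_q\ge ch^4$. Use Lemma 2 with $H=h$ and experiment (G), with $v=a^2$. Form $r$ groups of $\lfloor m_1/r\rfloor$ rows. On each of the $rm_2$ cells formed by a group and a column, let $A$ have a constant value $\pm c_3h^2$. Set all other entries to zero.

Flipping one sign gives a matrix $A'$ with $|A-A'|_F^2\asymp c_3^2h^4/(rm)$. For either design, the Kullback–Leibler divergence is $nJ|A-A'|_F^2/(2a^2)\le Cc_3^2$. For small $c_3$, Assouad's lemma gives $R\ge ch^4$. □

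## S.3 Proofs of Theorem 3 and Corollary 2

We use two known inequalities. The first is Theorem I of Tropp (2016). For independent centered $m_1\times m_2$ matrices $S_k$, with $\Sigma=\sum_kS_k$,
$$(\mathbb E\|\Sigma\|^2)^{1/2}\le C\big\{L(\|\mathbb E\Sigma\Sigma^\top\|\vee\|\mathbb E\Sigma^\top\Sigma\|)\big\}^{1/2}+CL\big(\mathbb E\max_k\|S_k\|^2\big)^{1/2}.\tag{13}$$

The second is Bernstein's growth bound. If $Q$ has degree at most $d$ and $|Q|\le1$ on $[-1,1]$, then $|Q(z)|\le e^{d|\beta|}$ at $z=\cos(\alpha+\mathrm i\beta)$. Since $|z-x|^2\ge(1-x^2)\sinh^2\beta$ for $x\in[-1,1]$, it follows that
$$|Q(z)|\le\min\big\{e^{2d\operatorname{dist}(z,[-1/2,1/2])},\ (2|z|+1)^d\big\}.\tag{14}$$

**Lemma 6.** *Let $2\le d\le K$ and $\nu=nK$. Let $Z_1,\dots,Z_\nu$ be independent. Suppose each is a fixed matrix plus a combination of at most six of the $pY_{ji}X_{ji}$, with coefficients in $[-1,1]$. Suppose also that $|\mathbb EZ_k-\Delta|_F\le C_0h^2$ for all $k$, where $\operatorname{rank}\Delta\le3r$.*

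*Put $\bar\Delta=\nu^{-1}\sum_k\mathbb EZ_k$ and $\tau=C_1L^2h^2/\sqrt r$, with $C_1$ sufficiently large given $C_0$. If $\Theta\ge60d\tau$ and $|\bar\Delta|_{\rm op}\le\Theta/2$, then*
$$\mathbb E|U_\Theta(Z_1,\dots,Z_\nu)-\Delta|_F^2\le CL^8r\Theta^2/d^2.$$
*If instead $|\bar\Delta|_{\rm op}\le y\Theta/2$ for some $y\ge1$, the bound holds with an additional factor $(5y)^{2d+2}$.*

*Proof.* Define the symmetric matrix
$$\mathcal H(Z)=\frac1{\Theta\sqrt p}\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}.$$
Put $A=\mathcal H(\bar\Delta)$, $E_k=\mathcal H(Z_k)-A$ and $\gamma=\tau/\Theta\le1/(60d)$.

**Step 1: expansion and bias.** Let $G=(z-A)^{-1}$. For a contour surrounding the spectrum of $A$, define the multilinear map
$$\Gamma_k(F_1,\dots,F_k)=\frac1{2\pi\mathrm i}\oint P(z)\,GF_1G\cdots F_kG\,dz=\sum_i\pi_i\sum_{i_0+\dots+i_k=i-k}A^{i_0}F_1A^{i_1}\cdots F_kA^{i_k}.$$
Expanding each factor $A+E_j$ shows that $U_\Theta/(\Theta\sqrt p)$ is the upper right block of
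$$P(A)+\sum_{k=1}^d\operatorname{avg}\Gamma_k(E_{j_1},\dots,E_{j_k}),\tag{15}$$
where the averages are over distinct indices.

On $[-1,1]$ we have $|\mathsf T_w(x)|\le1\wedge w|x|$. Also $w\ge d/(6\ell)$. Therefore $|P(x)|\le|x|$ on this interval, and
$$|P(x)-x|\le\min\{|x|,\delta^2/|x|\}\le\delta,\qquad\delta^2=\ell/w^2\le CL^3/d^2.\tag{16}$$

Apart from the $6r$ eigenvalues of $A$ that are largest in modulus, the squares of the eigenvalues sum to at most $2C_0^2h^4/\Theta^2\le2r\gamma^2$. Consequently,
$$\|P(A)-A\|_F^2\le6r\delta^2+2r\gamma^2,\tag{17}$$
and at most $8r$ eigenvalues exceed $\gamma$ in modulus. Let $A'$ be $A$ with those eigenvalues set to zero. Define $G'$ and $\Gamma'_k$ using $A'$.

**Step 2: blocks.** Draw disjoint sets $I_1,\dots,I_k\subset\{1,\dots,\nu\}$ of size $\lfloor\nu/k\rfloor$ uniformly at random. Let $F_i$ be the average of the $E_j$ over $I_i$. By multilinearity, the $k$th average in (15) is the expectation of $\Gamma_k(F_1,\dots,F_k)$ over the sets. We claim that
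$$\mathbb E\prod_{i\le k}\|F_i\|^2\le(k\gamma)^{2k}.\tag{18}$$

Note that $m/\nu\asymp h^4/r$. In both examples, sub-Gaussian tails give $\mathbb E\max_{j,i}|pY_{ji}X_{ji}|_{\rm op}^2\le Cm^2L^2$.

Given the sets, the $F_i$ are independent. By (5) and (13), the operator norm of the centered part of each has root mean square at most
$$C\Theta^{-1}\big(\sqrt{mLk/\nu}+mL^2k/\nu\big)\le k\gamma/2.$$

The conditional mean of $F_i$ is a sample mean, without replacement, from a centered population with Frobenius norms at most $Ch^2/\Theta$. Comparison with sampling with replacement (Hoeffding 1963), symmetrization and the Kahane–Khintchine inequality bound the $L^{2k}$ norm of its Frobenius norm by
$$Ch^2\Theta^{-1}\sqrt{k/\lfloor\nu/k\rfloor}\le Ckh^2/(\Theta\sqrt\nu)\le k\gamma/2.$$
Conditional independence, followed by Hölder's inequality over the sets, proves (18).

**Step 3: the large eigenvalues.** The contribution of the monomial $z$ to $\Gamma_k$ does not depend on $A$. We may therefore replace $P(z)$ by $P(z)-z$ in $\Gamma_k-\Gamma'_k$.

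Integrate over the curve at distance $k/d$ from $[-1/2,1/2]$. On it,
$$\|G\|,\|G'\|\le d/k,\qquad\|G-G'\|_F\le2\sqrt{8r}\,d/k,\qquad\oint|dz|/|z|\le CL.$$
The polynomial $z\{P(z)-z\}$ has degree at most $d$. Hence (14) and (16) give $|P(z)-z|\le\delta^2e^{2k}/|z|$ on this curve.

Replacing the $k+1$ resolvents one at a time yields
$$\|(\Gamma_k-\Gamma'_k)(F_1,\dots,F_k)\|_F\le C\sqrt r\,L\delta^2d\,(e^2d/k)^k\prod_i\|F_i\|.$$
By (18), the root mean square of this quantity is at most $C\sqrt rL^4d^{-1}2^{-k}$.

**Step 4: the small eigenvalues.** For $\Gamma'_k$, integrate over $|z|=4k\gamma$. There $\|G'\|\le(3k\gamma)^{-1}$.

The polynomial $P(z)/z$ has a zero of order at least $2\ell$ at the origin. Apply (14) on the circle of radius $4ek\gamma$, followed by Schwarz's lemma. On $|z|=4k\gamma$ this gives
$$|P(z)|\le4k\gamma\,e^{-2\ell}e^{8ekd\gamma}\le4k\gamma\,e^{-2\ell}(3/2)^k.$$
Use $\|\cdot\|_F\le\sqrt{2m}\,\|\cdot\|$ and (18). The root mean square of $\|\Gamma'_k(F_1,\dots,F_k)\|_F$ is then at most
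$$C\sqrt m\,e^{-2\ell}k\gamma2^{-k}\le Ck2^{-k}/d.$$

Sum the bounds from Steps 3 and 4 over $k$, add the bias from (17), and multiply by $\Theta$. Since $|\bar\Delta-\Delta|_F\le\sqrt r\,\tau$, the first assertion follows.

For the second assertion, use the curve at distance $k/d$ from $[-y/2,y/2]$ in Step 3. By the second bound in (14), the polynomial estimates used there and in (17) increase by at most $(5y)^d$. The bound on $\oint|dz|/|z|$ increases by at most a factor $y$. Steps 2 and 4 are unchanged. □

*Proof of Theorem 3.* We first reduce to $12\le q\le K$, using that $\mathcal R_q$ is nonincreasing in $q$.

- If $q<12$, then $\Psi_q\asymp\Psi_1$ and Theorem 1 applies.
- If $K<12$, Theorem 1 gives $\mathcal R_q\le Crm/n\le Ch^4$.
- If $q>K\ge12$, use an estimator of order $K$, since $\Psi_K\le2rm/(nK)\le Ch^4$.

All time indices in Algorithm 1 lie within $7T/50$ of $t$. Note also that $r\tau^2\le CL^4h^4$.

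**Version (a).** Apply Lemma 6 with $\Delta=M_t^0$, using (6) and $|\bar\Delta|_{\rm op}\le C_M$. The risk is at most $CL^{12}(h^4+r/q^2)$.

**Version (b).** In Lemma 1, let $\mathcal A$ consist of the matrices with entries bounded by $C_M$ that are within $|\cdot|_F$-distance $D_2h^2$ of a matrix of rank at most $r$. By (6), it contains the average mean of the $nd$ pilot pairs. Take $u=C_2qL$.

On $0\le x\le2K$, the function
$$x\mapsto\tfrac12\{M((t+x)/T)+M((t-x)/T)\}$$
is entrywise Lipschitz with constant $Ch^2/K$. Its averages over the pilot lags and over the even lags are Riemann sums for the same integral, so they differ by at most $Ch^2/d$. The assumption $Th\ge r$ gives $h^4\le m/n$. Hence, except with probability $e^{-u}$,
$$|\bar\Delta|_{\rm op}\le Ch^2/d+C\sqrt{(m+u)/(nd)}\le\Theta/2.$$

Condition on the pilot, which is independent of the even lags. Let $\check M_r$ be its best approximation of rank at most $r$, so that $|\check M-\check M_r|_F\le D_2h^2$. Apply Lemma 6 with $\Delta=M_t^0-\check M_r$.

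On the exceptional event we still have $|\bar\Delta|_{\rm op}\le2C_M$. Since $\Theta\ge n^{-1/2}$, the second assertion of Lemma 6 applies with $y=1\vee4C_M\sqrt n$. For large $C_2$, we have $e^{-u}(5y)^{2d+2}\le1$. The total risk is therefore at most
$$CL^{12}\{h^4+r(m+q)/(nq^3)\}.$$

**Version (c).** Suppose $q^2\ge r$ and $H=\{m^2/(\omega N)\}^{1/5}\le1$. For each offset $s$, the matrix
$$\Delta_s=M_t^0-\tfrac12(M^0_{t+s}+M^0_{t-s})$$
has rank at most $3r$. By (6), $|\Delta_s|_F\le CH^2$, and the means of the $Z_{ji}(t)-Z_{ji}^s$ are within $Ch^2$ of $\Delta_s$. Lemma 6 shows that each U-statistic estimates its $\Delta_s$ with mean squared error at most $CL^{12}(h^4+\omega H^4)$. By convexity, the same bound holds for their average.

The linear part estimates the average of the $M_t^0-\Delta_s$, with bias at most $Ch^2$. It averages at least $cNH$ independent observations, so by (5) its variance is at most $Cm^2/(NH)=C\omega H^4$. The total risk is thus at most
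$$CL^{12}\{h^4+\omega^{1/5}(m^2/N)^{4/5}\}.$$

**Conclusion.** Version (b) gives the third term of $\Psi_q$. If $q^2<r$, then $\omega=1$ and Theorem 1 gives the first two terms. If $q^2\ge r$, version (a) gives the first term. Version (c) gives the second whenever it is smaller than the first, because then $m^2/(\omega N)<1$. □

*Proof of Corollary 2.* If $N\le m^2$, the second term of $\Psi_q$ is at least the first. For $q\le m$, the third term is of order $rm/(nq^3)$. For $q>m$, both $\Psi_q$ and its proposed replacement are at most $r/m^2\le h^4$. This proves the first statement. The remaining bounds follow from the identities
$$\frac r{q^2}=h^4\Big(\frac{\sqrt r/h^2}q\Big)^2,\qquad\frac{rm}{nq^3}=h^4\,\frac{Th}{q^3}.\qquad\square$$
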